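# Universal Feedback Conformal Inference: The Minimax Cost of Learning the Update Rule

Claude

*Autonomous unpublished manuscript*

## Abstract

Online conformal methods for time series differ mainly in their *feedback rule*: the recursion that turns miscoverage indicators, error magnitudes and empirical thresholds into the next threshold. These rules are designed by hand, and the richer ones have coverage bounds with a bias term. We show that the rule can be learned instead, and we determine the cost. *Universal Feedback Conformal Inference* (UFCI) has unbiased long-run coverage on every bounded score sequence. It competes, in quantile loss plus a chosen penalty on threshold movement, with all stable feedback rules at once. For nonexpansive rules with $k$ state variables and $d$ feedback signals, the minimax average regret is $\Theta(T^{-1/(2d+k+1)})$. We also determine how the rate depends on the memory of the rule and on the size of its binary-feedback step. The proof rests on a geometric fact: the trajectories of a stable rule are controlled by its values on a set of codimension one, sampled at square-root resolution. As an application, the best single-feedback rule can be learned at a nearly parametric rate, while the best dual-feedback rule costs exactly $\Theta(T^{-1/4})$.

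## 1 Introduction

A forecast is more useful with an interval that is reliable, narrow and steady over time. Conformal inference builds reliable intervals around any model when the data are exchangeable (Vovk et al., 2005). Time series rarely are, so online methods correct the conformal threshold as observations arrive.

Much of the progress on these methods has come from new corrections. ACI feeds back the miscoverage indicator (Gibbs and Candès, 2021). Conformal PID control adds a forecast of the score (Angelopoulos et al., 2023), ECI adds the magnitude of the error (Wu et al., 2025), and COP adds distributional information (Hu et al., 2025). DDCI (Du et al., 2026) sets an *actual feedback* from the current threshold against an *estimated feedback* from the empirical conformal threshold. Its authors report narrower and smoother intervals, but their regret and coverage bounds both keep a term that does not vanish. They leave the adaptive choice of one weight to future work.

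Behind this line of work is a larger question. **Can one valid method do as well as whichever feedback rule turns out to be best?** There are two obstacles. A rule may move its threshold by a constant in every round, so regret bounds based on path length are vacuous. A rule also feeds on its own state, so two almost identical rules can produce very different thresholds.

We answer the question for all stable rules. Our contributions are as follows.

- We construct UFCI, which competes with every stable rule without knowing its state dimension, memory or learning rate. Its coverage error is bounded on every time window, with no bias term.
- We prove a matching lower bound, which holds even for methods that ignore coverage. For rules with memory $\tau$ and binary step at most $\eta$, the minimax average regret has order
$$
\eta+\min\Big\{T^{-\frac1{2d+k+1}},\ \big(\tau^{\frac{d+1}2}/T\big)^{\frac1{d+k}}\Big\}.
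$$
The only gap is a logarithmic factor in the second entry when $d=k=1$.
- We separate the two feedbacks of DDCI. Learning the shape of the actual feedback costs $O(\sqrt{\log T/T})$. Learning the shape of the estimated feedback as well costs $\Theta(T^{-1/4})$.

The results are information-theoretic. UFCI aggregates exponentially many experts and is not computationally efficient.

## 2 Related Work

### 2.1 Online Conformal Inference

Existing guarantees compare a method with fixed or slowly changing thresholds, or with a finite list of learning rates (Zaffran et al., 2022; Bhatnagar et al., 2023; Gibbs and Candès, 2024; Liu et al., 2026). Areces et al. (2025) treat conditional quantiles that are linear in past data. Liang et al. (2026) obtain minimax rates for independent data with drift. None of these benchmarks contains the nonparametric recursions studied here. The last stage of UFCI, an error integrator added to a forecast, is taken from Angelopoulos et al. (2023).

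### 2.2 Learning Recursive Predictors

Sequential covers bound regret in general (Rakhlin et al., 2015), including regret against strategies with memory (Han et al., 2013). The work lies in computing them for a given class.

The closest algorithmic result is that of Hall and Willett (2015), who track a known nonexpansive model and aggregate over families of models. Combining their method with a uniform cover of our rules gives the exponent $1/(2d+2k+2)$. We show that the true exponent is $1/(2d+k+1)$.

Ghai et al. (2020) study marginally stable linear systems. Dogariu et al. (2025) efficiently predict data generated by an autonomous nonexpansive system, at a rate governed by an instance-specific condition number. Nonparametric rates are also known for stochastic recursions (Wechsung and Neumann, 2020; Ziemann et al., 2022). In our setting the rule is driven by arbitrary data, its state is hidden, and it need not describe the data correctly.

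We use several known tools. Multi-scale exponential weights are due to Gaillard and Gerchinovitz (2015), and slowly changing decisions are a standard way to handle losses with memory (Merhav et al., 2002). Experts with corrections fixed in advance appear in Ben-David et al. (2009). Our random rounding is in the spirit of Maurey's method (Pisier, 1981), and the bisection in Appendix A.3 follows Littlestone (1988). To our knowledge, the cover in Proposition 4.3 and the construction that matches it are new.

## 3 Problem Setup

**Thresholds and Signals.** Fix a level $\alpha\in(0,1)$ and a horizon $T\ge3$. In round $t$, an *online method* uses past data to choose $q_t\in\mathbb R$, and outputs all labels whose conformal score is at most $q_t$. It then observes the true score $s_t\in[0,1]$ and a vector of signals $z_t\in[0,1]^d$, where $d\ge1$. Signals may include recent scores, an empirical threshold or a forecast. We make no distributional assumption.

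**Evaluation Metrics.** Validity is measured through $\mathrm{err}_t=\mathbf 1\{s_t>q_t\}$. Efficiency and stability are measured by
$$
\mathcal L_\lambda(q)=\sum_{t=1}^T\ell_t(q_t)+\lambda\sum_{t=2}^T|q_t-q_{t-1}|,
\qquad \ell_t(q)=(s_t-q)(\mathbf 1\{s_t>q\}-\alpha),
$$
where the user chooses $\lambda\ge0$. For absolute residuals and $q_t\ge0$, the Winkler score is $2s_t+(2/\alpha)\ell_t(q_t)$. The second sum is then proportional to the mean absolute successive difference (MASD) of the widths, which is the stability metric of Du et al. (2026).

**Feedback Rules.** Let $X=[0,1]^k$, with the Euclidean norm $\|\cdot\|$. A *rule* consists of an initial state $x_1\in X$ and a map $\Phi:X\times[0,1]^d\times\{0,1\}\to X$. Its threshold $u_t$ is the first coordinate of $x_t$, and
$$
x_{t+1}=\Phi\big(x_t,z_t,\mathbf 1\{s_t>u_t\}\big).
$$
Each rule therefore reacts to its own errors. We write $\Phi_{s,z}(x)=\Phi(x,z,\mathbf 1\{s>x^1\})$ for the one-step map. The average regret against a class $\mathcal F$ of rules is
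$$
\mathrm{Reg}_\lambda(\mathcal F)=\frac1T\Big(\mathcal L_\lambda(q)-\inf_{u\in\mathcal F}\mathcal L_\lambda(u)\Big).
$$
The rules themselves are not required to achieve coverage.

## 4 Methodology

### 4.1 Universal Feedback Conformal Inference

A finite set of $[0,1]$-valued online methods is an *$\varepsilon$-net* for $\mathcal F$ if, for every data sequence and every rule in $\mathcal F$, some member stays within $\varepsilon$ of $u_t$ for all $t\le T$. The choice of member may depend on the data sequence. UFCI has three stages.

**Nets.** Let $\varepsilon_j=2^{-j}$ for $0\le j\le J$. Take $6k\varepsilon_j$-nets $\mathcal U_j$ with $\log|\mathcal U_j|\le H_j$, where $1\le H_0\le\dots\le H_J$. Put $B_j=18k\varepsilon_j$ and $\mathcal G_0=\mathcal U_0$. For $j\ge1$, let $\mathcal G_j$ consist of the differences between members of $\mathcal U_j$ and members of $\mathcal U_{j-1}$, clipped to $[-B_j,B_j]$.

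**Slow Weights.** Keep a probability vector $w_{j,t}$ on each $\mathcal G_j$, initially uniform. With the convention $g_0=g_1$, compute
$$
p_t=\sum_j\sum_{g\in\mathcal G_j}w_{j,t}(g)\,g_t,\qquad
\tilde p_t=\sum_j\sum_{g\in\mathcal G_j}w_{j,t}(g)\,g_{t-1}.
$$
Output $p_t$ clipped to $[0,1]$. After seeing $s_t$, update with $\nu_j=\sqrt{H_j/T}$:
$$
\begin{aligned}
c_t(g)&=(\alpha-\mathbf 1\{s_t>p_t\})\,g_t+\lambda\,\mathrm{sign}(p_t-\tilde p_t)(g_t-g_{t-1}),\\
w_{j,t+1}(g)&\propto w_{j,t}(g)\exp\Big(-\frac{\nu_j\,c_t(g)}{(1+2\lambda)B_j}\Big).
\end{aligned}\tag{1}
$$
One such learner is run for each class in a countable list, given in Appendix A.2. A further, single-level application of (1) merges their outputs into $\bar p_t\in[0,1]$.

**Integrator.** For a step size $\gamma\in(0,1]$, the published threshold is
$$
q_t=\bar p_t+\beta_t,\qquad \beta_{t+1}=\beta_t+\gamma(\mathrm{err}_t-\alpha),\qquad\beta_1=0.\tag{2}
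$$
Only miscoverage indicators enter $\beta_t$, so the additional feedback cannot bias coverage.

### 4.2 Theoretical Analysis

We place two assumptions on the competing rules. All proofs are in Appendix A.

**Assumption 4.1.** *For a fixed $\Lambda\ge1$ and all $x,z,z',e$,*
$$\|\Phi(x,z,e)-\Phi(x,z',e)\|\le\Lambda\|z-z'\|_\infty .$$

**Assumption 4.2.** *For a memory $\tau\in[4,\infty]$, a step $\eta\in[0,1/8]$ and all $s,z,x,x'$,*
$$
\|\Phi_{s,z}(x)-\Phi_{s,z}(x')\|\le\max\{(1-1/\tau)\|x-x'\|,\ \eta\}.
$$

Let $\mathcal F(k,\tau,\eta)$ be the class of rules satisfying both. The value $\tau=\infty$ admits rules that never forget. The parameter $\eta$ admits the discontinuity of binary feedback. For example, projected online gradient descent with learning rate $\eta$ lies in $\mathcal F(1,\infty,\eta)$.

A class has *signal exponent* $p\ge1$ if there is a constant $A$ with the following property. For each fixed $x\in X$ and $\delta\in(0,1]$, the class can be split into at most $\exp(A\delta^{-p})$ cells, and any two rules in one cell satisfy
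$$\sup_{s,z}\|\Phi_{s,z}(x)-\Phi'_{s,z}(x)\|\le\delta .$$
Uniformly bounded $\Lambda$-Lipschitz functions on a $d$-dimensional cube can be split into $\exp(O(\delta^{-d}))$ cells of uniform diameter $\delta$ (Kolmogorov and Tikhomirov, 1959). Applying this to each coordinate and each value of $e$ shows that $\mathcal F(k,\tau,\eta)$ has signal exponent $d$.

**Proposition 4.3.** *Let a class satisfy Assumption 4.2 and have signal exponent $p$. Put $m=2p+k-1$. If $1/\varepsilon$ is an integer and $\varepsilon\ge\max\{2\eta,T^{-1/(k+p)}\}$, then the class has a $6k\varepsilon$-net of log-cardinality at most*
$$
H(\varepsilon)=C\,\varepsilon^{-(k+p)}\min\Big\{\tau^{m/2},\ (T\varepsilon^{k+p})^{\frac m{m+2}}\Big\},
$$
*where $C$ depends only on $k,p,A$.*

#### 4.2.1 Regret Bound

Define
$$
r_T=\eta+\min\Big\{T^{-\frac1{2d+k+1}},\ \big(\tau^{\frac{d+1}2}/T\big)^{\frac1{d+k}}\Big\}.\tag{3}
$$

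**Theorem 4.4.** *On every data sequence, and simultaneously for all $k,\tau,\eta$, UFCI satisfies*
$$
\mathrm{Reg}_\lambda\big(\mathcal F(k,\tau,\eta)\big)\le C(1+\lambda)(r_T+\gamma),
$$
*where $C$ depends only on $k,d,\Lambda$. When $d=k=1$, the second entry of the minimum in (3) is multiplied by $\log T$.*

The bound is optimal even when the only signals are the most recent scores. We set $s_t=0$ for $t\le0$.

**Theorem 4.5.** *Let $z_t=(s_t,\dots,s_{t-d+1})$. There are $c>0$ and $T_0$, depending only on $\alpha,k,d$, such that the following holds for all $T\ge T_0$ and all $\tau,\eta$. For every online method, possibly randomised, some fixed score sequence gives*
$$
\mathbb E\,\mathrm{Reg}_0\big(\mathcal F(k,\tau,\eta)\big)\ge c\,r_T .
$$
*If $\eta=0$ and $\tau=\infty$, the same holds for $\mathrm{Reg}_\lambda$ with any fixed $\lambda$, with $T_0$ also depending on $\lambda$.*

**Remark 4.6.** The exponent can be read as follows. Over $n$ rounds, a rule can accumulate increments of size $1/n$ into a visible change. It can resolve each signal to precision $1/n$. Stability lets it resolve its own state only to precision $n^{-1/2}$ across the direction of that change, and only to constant precision along it. So it can store about $n^{d+(k-1)/2}$ bits, each of which takes $n$ rounds to read. Setting $T=n^{d+(k+1)/2}$ gives average regret $n^{-1/2}=T^{-1/(2d+k+1)}$. Memory beyond $\tau=T^{2/(2d+k+1)}$ has no further cost.

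#### 4.2.2 Long-run Coverage Analysis

**Theorem 4.7.** *On every data sequence and every interval of rounds $I\subseteq\{1,\dots,T\}$, UFCI satisfies*
$$
\Big|\sum_{t\in I}(\mathrm{err}_t-\alpha)\Big|\le1+\frac2\gamma .
$$

We always have $r_T\ge T^{-1/2}$. The choice $\gamma=T^{-1/2}$ therefore gives long-run coverage error at most $3/\sqrt T$ and preserves every rate in Theorem 4.4. Since Theorem 4.5 also applies to invalid methods, validity does not change these rates.

When the data do follow a rule, coverage also holds conditionally on the past. This needs neither stationarity nor mixing.

**Corollary 4.8.** *Suppose the data are random, the conditional distribution function of $s_t$ given the past is $f$-Lipschitz, and some rule in $\mathcal F(k,\tau,\eta)$ outputs a conditional $(1-\alpha)$-quantile in every round. With $\lambda=0$, and the logarithmic convention of Theorem 4.4,*
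$$
\frac1T\sum_{t=1}^T\mathbb E\Big[\big(\mathbb P(\mathrm{err}_t=1\mid\text{past})-\alpha\big)^2\Big]\le2fC(r_T+\gamma).
$$

## 5 Single versus Dual Feedback

Fix a window length $w$. Let $q_t^*$ be the $\lceil(1-\alpha)w\rceil$-th smallest of $s_{t-w},\dots,s_{t-1}$, and take $z_t=(s_t,q_t^*)$. Write $\Pi$ for projection onto $[0,1]$. The *dual-feedback class* $\mathcal D(\eta)$ consists of the rules
$$
u_{t+1}=\Pi\Big(u_t+\eta'(\mathbf 1\{s_t>u_t\}-\alpha)+\underbrace{\psi(s_t-u_t)}_{\text{actual}}-\underbrace{\chi(s_t-q_t^*)}_{\text{estimated}}\Big).\tag{4}
$$
Here $u_1\in[0,1]$ and $0\le\eta'\le\eta$. The functions $\psi,\chi:[-1,1]\to[-1,1]$ are 1-Lipschitz, and $\psi$ is nondecreasing. The *single-feedback class* $\mathcal S(\eta)$ is the subclass with $\chi=0$.

After rescaling, DDCI has the form (4) when it uses a fixed normaliser, a nondecreasing squashing function and a small enough constant learning rate. The class $\mathcal D(\eta)$ allows its squashing function, gate and weight to be replaced by any others that obey these constraints.

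**Theorem 5.1.** *With learners for these two classes included in its list, UFCI satisfies*
$$
\begin{aligned}
\mathrm{Reg}_\lambda(\mathcal S(\eta))&\le C(1+\lambda)\big(\eta+\gamma+\sqrt{\log T/T}\big),\\
\mathrm{Reg}_\lambda(\mathcal D(\eta))&\le C(1+\lambda)\big(\eta+\gamma+T^{-1/4}\big)
\end{aligned}
$$
*for an absolute constant $C$. Conversely, let $T$ be large enough in terms of $\alpha$ and $w$. Every method has worst-case expected regret, at $\lambda=0$, of at least $c(\eta+T^{-1/2})$ against $\mathcal S(\eta)$ and at least $c(\eta+T^{-1/4})$ against $\mathcal D(\eta)$, where $c=c(\alpha,w)>0$.*

The two feedbacks differ because $\psi$ depends on the current threshold. A small horizontal error in its graph only displaces the threshold by a small amount. The estimated feedback does not depend on the current threshold, so errors in $\chi$ accumulate.

## 6 Conclusion

A single method with unbiased coverage can compete with every stable feedback rule, and (3) gives the cost. In the denominator of the long-memory exponent, each signal counts twice as much as each state variable. Within the DDCI design, the estimated feedback is responsible for the change from a nearly parametric rate to $T^{-1/4}$. It remains to identify rich subclasses that admit efficient learners, and to settle the remaining logarithmic factors.

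## Appendix A: Theoretical Analysis

The constants $c,C$ may change from line to line. They never depend on $T,\tau,\eta,\lambda$ or $\gamma$.

### A.1 Nets for Proposition 4.3

Divide $X$ into cubes of side $\varepsilon$. A segment joining two distant states must cross a wall of this grid, so it is enough to compare two rules on the walls. Write $\rho=1-1/\tau\ge3/4$.

**Lemma A.1.** *Let $1/\varepsilon$ and $M$ be positive integers, with $\varepsilon\ge2\eta$. Put $h=\varepsilon/M$ and $\delta=\varepsilon/M^2$. Let $\mathcal N$ consist of the points of $X\cap h\mathbb Z^k$ with at least one coordinate in $\varepsilon\mathbb Z$. Suppose $F,F':X\to X$ satisfy the inequality of Assumption 4.2, and $\|F-F'\|\le\delta$ on $\mathcal N$. Then, for all $x,x'\in X$,*
$$
\|F(x)-F'(x')\|\le\max\{\rho\|x-x'\|,\ 4k\varepsilon\}+k\delta .
$$

*Proof.* Suppose first that $\|x-x'\|<3k\varepsilon$. Choose $y\in X\cap\varepsilon\mathbb Z^k\subseteq\mathcal N$ with $\|x-y\|\le k\varepsilon/2$. Since $\eta\le\varepsilon/2$,
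$$
\|F(x)-F'(x')\|\le\|F(x)-F(y)\|+\delta+\|F'(y)-F'(x')\|\le\tfrac12k\varepsilon+\delta+\tfrac72k\varepsilon .
$$

Otherwise $x$ and $x'$ differ by at least $3\varepsilon$ in some coordinate $i$. Some multiple of $\varepsilon$ lies between their $i$-th coordinates, at distance at least $\varepsilon$ from both. Let $y$ be the point of the segment $[x,x']$ with this $i$-th coordinate. Round each other coordinate of $y$ at random to an adjacent multiple of $h$, preserving its mean. This gives a random $Y\in\mathcal N$ with
$$\mathbb EY=y,\qquad \mathbb E\|Y-y\|^2\le(k-1)h^2/4 .$$

Both $\|x-Y\|$ and $\|x'-Y\|$ are at least $\varepsilon$, and $\rho\varepsilon\ge\eta$. Hence
$$
\|F(x)-F'(x')\|\le\rho\|x-Y\|+\delta+\rho\|Y-x'\| .
$$
Moreover,
$$
\mathbb E\|x-Y\|\le\sqrt{\|x-y\|^2+(k-1)h^2/4}\le\|x-y\|+\frac{(k-1)h^2}{8\varepsilon},
$$
and the same holds for $x'$. Now $h^2/\varepsilon=\delta$ and $\|x-y\|+\|y-x'\|=\|x-x'\|$. Taking expectations gives the bound $\rho\|x-x'\|+\delta+(k-1)\delta/4$. ∎

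*Proof of Proposition 4.3.* Use Lemma A.1 with
$$
M=\Big\lceil\min\big\{\sqrt\tau,\ (T\varepsilon^{k+p})^{1/(m+2)}\big\}\Big\rceil .
$$
The minimum is at least 1, so $M$ is at most twice the minimum. It therefore suffices to build a net of log-cardinality $CM^m\varepsilon^{-(k+p)}$.

We have $|\mathcal N|\le k2^kM^{k-1}\varepsilon^{-k}$. At each node take the partition of precision $\delta$ given by the signal exponent, and form the common refinement. The logarithm of the number of cells is at most
$$A|\mathcal N|\delta^{-p}\le CM^m\varepsilon^{-(k+p)} .$$
Choose one rule from each nonempty cell. An expert runs the map of one representative from a point of $X\cap\varepsilon\mathbb Z^k$. The choice of starting point adds at most $k/\varepsilon$ to the log-cardinality.

Fix the data and a rule with states $x_t$. Let $x_t'$ be the states of its representative, started at the nearest grid point, and put $D_t=\|x_t-x'_t\|$. Then $D_1\le k\varepsilon/2$, and Lemma A.1 gives
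$$
D_{t+1}\le\max\{\rho D_t,\ 4k\varepsilon\}+k\varepsilon/M^2 .\tag{5}
$$

If $M^2\ge\tau$, then (5) preserves the bound $D_t\le5k\varepsilon$, and these experts form the required net.

If $M^2<\tau$, we also equip each expert with a list of corrections, fixed in advance. After every $M^2$ updates, it adds the next vector on its list to its state and projects onto $X$. The vectors lie in $\varepsilon\mathbb Z^k\cap[-6k\varepsilon,6k\varepsilon]^k$, and every possible list is included.

By (5), a distance of at most $4k\varepsilon$ stays at most $5k\varepsilon$ during $M^2$ updates. The lattice vector nearest to $x_t-x'_t$ is then an allowed correction, and it reduces the distance to at most $k\varepsilon/2$. So some list keeps $D_t\le5k\varepsilon$ throughout.

The lists add at most $k\log(12k+1)\,T/M^2$ to the log-cardinality. Finally, $M<\sqrt\tau$ forces $M^{m+2}\ge T\varepsilon^{k+p}$. This says that $T/M^2\le M^m\varepsilon^{-(k+p)}$. ∎

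### A.2 Regret Upper Bound for Theorem 4.4

**Lemma A.2.** *Run (1) on countable families $\mathcal G_j$ whose members are bounded by $B_j$, with any priors $\pi_j$ and rates $\nu_j>0$. For all choices $g^j\in\mathcal G_j$,*
$$
\mathcal L_\lambda(p)\le\mathcal L_\lambda\Big(\sum_jg^j\Big)+(1+2\lambda)\sum_jB_j\Big(\frac{\log(1/\pi_j(g^j))}{\nu_j}+\nu_jT\Big).
$$
*Clipping $p$ to $[0,1]$ does not increase the left side.*

*Proof.* Put $u=\sum_jg^j$ and $f_t(a,a')=\ell_t(a)+\lambda|a-a'|$. The charge $c_t(g)$ is a subgradient of $f_t$ at $(p_t,\tilde p_t)$, applied to $(g_t,g_{t-1})$. By convexity,
$$
f_t(p_t,\tilde p_t)-f_t(u_t,u_{t-1})\le\sum_j\big(\langle w_{j,t},c_t\rangle-c_t(g^j)\big).
$$
On $\mathcal G_j$ we have $|c_t|\le(1+2\lambda)B_j$. For losses in $[-1,1]$, exponential weights with rate $\nu$ has regret at most $\log(1/\pi(g))/\nu+\nu T/2$ against $g$ (Cesa-Bianchi and Lugosi, 2006, Chapter 2). This bounds the sum over $t$ of the right side.

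Next, let $w^{(v)}\propto we^{-vl}$ with $|l|\le1$. The derivative of $w^{(v)}$ in $v$ has $\ell_1$ norm $\mathbb E|l-\mathbb El|\le1$, with expectations under $w^{(v)}$. Thus $\|w_{j,t}-w_{j,t-1}\|_1\le\nu_j$, and
$$
|p_t-p_{t-1}|\le|p_t-\tilde p_t|+\sum_jB_j\nu_j .
$$
Adding this movement term proves the inequality. Clipping moves each threshold towards its score and is 1-Lipschitz, which gives the last claim. ∎

*Proof of Theorem 4.4.* **One class.** Fix the data and a rule, and choose an approximating member of each $\mathcal U_j$. Consecutive members differ by at most $18k\varepsilon_j$, so their differences are not clipped. The first member and these differences sum to a sequence within $6k\varepsilon_J$ of the rule. Since $\log|\mathcal G_j|\le2H_j$, Lemma A.2 bounds the average regret of the class learner by
$$
Ck(1+\lambda)\Big(\varepsilon_J+\sum_{j=0}^J\varepsilon_j\sqrt{H_j/T}\Big).\tag{6}
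$$

For a class with signal exponent $p$, take the largest $J$ with $\varepsilon_J\ge\max\{2\eta,T^{-1/(k+p)}\}$, and set $H_j=H(\varepsilon_j)$. Using $m+2-k-p=p+1$, we get
$$
\varepsilon\sqrt{H(\varepsilon)/T}\le C\min\Big\{\tau^{m/4}T^{-1/2}\varepsilon^{1-(k+p)/2},\ (\varepsilon^{p+1}/T)^{1/(m+2)}\Big\}.
$$
Summing the second entry over all scales gives $CT^{-1/(2p+k+1)}$.

For finite $\tau$, the two entries coincide at $\varepsilon_*=(\tau^{(m+2)/2}/T)^{1/(k+p)}$. Their common value is
$$\varepsilon_*/\sqrt\tau=(\tau^{(p+1)/2}/T)^{1/(k+p)} .$$
Use the second entry for $\varepsilon_j\le\varepsilon_*$ and the first for $\varepsilon_j>\varepsilon_*$. If $k+p>2$, both sums are geometric and at most a constant times the common value. If $k+p=2$, the first entry is constant and occurs $O(\log T)$ times.

Also, $\varepsilon_J\le4\eta+2T^{-1/(k+p)}$, and $T^{-1/(k+p)}$ is no larger than either rate just found. Hence (6) is at most $C(1+\lambda)r_T$, with $p$ in place of $d$ and with the stated logarithm.

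**All classes.** Let $i_T=\lceil\log_2T\rceil$. The list contains $\mathcal F(k,\tau,\eta)$ for
$$k\ge1,\qquad \tau\in\{4,8,\dots,2^{i_T},\infty\},\qquad \eta\in\{2^{-3},\dots,2^{-3-i_T}\}.$$
Give each class prior weight proportional to $k^{-2}$, and merge the learners with $B=1$ and $\nu=T^{-1/2}$. By Lemma A.2, merging adds average regret at most $C(1+\lambda)T^{-1/2}(1+\log\log T)$. This is absorbed by the claimed bound.

Rounding $\tau$ and $\eta$ up to the list enlarges the class and changes $r_T$ by at most a constant factor. Here we use that the first entry in (3) is the smaller one when $\tau\ge T$.

**The integrator.** By convexity and (2),
$$
\sum_t\big(\ell_t(q_t)-\ell_t(\bar p_t)\big)\le\sum_t(\alpha-\mathrm{err}_t)\beta_t
=\frac{\sum_t(\beta_{t+1}-\beta_t)^2-\beta_{T+1}^2}{2\gamma}\le\frac{\gamma T}2 .
$$
The integrator adds at most $\gamma T$ to the total movement. ∎

### A.3 Regret Lower Bound for Theorem 4.5

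We bound the two summands of (3) separately. Both constructions draw the scores independently of the method, so averaging yields a fixed bad sequence. We may assume $q_t\in[0,1]$, since clipping can only help the method.

**Step 1: Random labels.** Let $e_t$ be independent Bernoulli$(\alpha)$ variables, and put $\xi_t=e_t-\alpha$. Suppose $s_t$ is a function of $e_1,\dots,e_t$, with $s_t>3/4$ if $e_t=1$ and $s_t<1/4$ otherwise. Then $\ell_t(q)\ge(s_t-q)\xi_t$ for all $q$, with equality on $[1/4,3/4]$. Also $\mathbb E\,q_t\xi_t=0$. For any subfamily of rules whose thresholds stay in $[1/4,3/4]$, it follows that
$$
T\,\mathbb E\,\mathrm{Reg}_0\ge\mathbb E\sup_u\sum_tu_t\xi_t .\tag{7}
$$
We will also use the following consequence of Hölder's inequality:
$$
\mathbb E|W|\ge(\mathbb EW^2)^{3/2}/(\mathbb EW^4)^{1/2}.\tag{8}
$$

**Step 2: Parameters and addresses.** Put $L=d+k$, $m=2d+k-1$, $b=1/(8L+8)$ and $K=4^{L+1}$. Set
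$$
\kappa=\max\{1/\tau,\ T^{-2/(m+2)}\},\qquad\theta=1-3\kappa,\qquad
\varepsilon=\frac bK\big(T\kappa^{(m+2)/2}\big)^{-1/L}.
$$
For large $T$ we have $\kappa\le1/4$, $\theta\ge1/4$ and $\varepsilon\le b/16$. The intervals $I_j=[2jb,(2j+1)b]$, for $0\le j\le L$, lie in $[0,1/4)$ and are separated by gaps of length $b$.

An *address* is a vector $\omega\in[0,b]^L$ such that:

- $\omega_1$ is a multiple of $K\varepsilon$;
- $\omega_2,\dots,\omega_k$ are multiples of $K\varepsilon\sqrt\kappa$;
- $\omega_{k+1},\dots,\omega_L$ are multiples of $K\varepsilon\kappa$.

The number of addresses is at least $(b/K)^L\varepsilon^{-L}\kappa^{-m/2}=T\kappa$. Write $\bar\omega_j=2jb+\omega_j\in I_j$. The *centre* of $\omega$ is the point $(v_\omega,y_\omega,a_\omega)\in\mathbb R\times\mathbb R^{k-1}\times\mathbb R^d$ given by
$$
v_\omega=\theta^{L-2}\omega_1/16,\qquad y_\omega^j=2^{-j}\bar\omega_{k+1-j},\qquad a_\omega^i=\bar\omega_{L+1-i}.
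$$
By the choice of $K$, distinct centres are at distance at least 4 in the norm
$$
\|(v,y,a)\|_*=\max\Big\{\frac{|v|}\varepsilon,\ \frac{\|y\|}{2\varepsilon\sqrt\kappa},\ \frac{\|a\|_\infty}{8\varepsilon\kappa}\Big\}.
$$
When $k=1$, the variable $y$ is omitted throughout.

**Step 3: The rules.** Let $\zeta(r)=\min\{1,(2-r)_+\}$. For signs $\sigma_\omega\in\{\pm1\}$, define
$$
G_\sigma(v,y,a)=\varepsilon\kappa\sum_\omega\sigma_\omega\,\zeta\big(\|(v-v_\omega,\ y-y_\omega,\ a-a_\omega)\|_*\big).
$$
The summands are nonzero on disjoint open balls. Restricting to line segments shows that $G_\sigma$ is $\varepsilon\kappa$-Lipschitz in $\|\cdot\|_*$.

Let $R(r)=\min\{\mathrm{dist}(r,I_0),b\}/8$. Let $P(r)$ equal $r/16$ on $I_0$, equal $(1-\theta^L)(r-2b)/16$ on $I_1$, vanish for $r\ge4b$, and be linear in the gaps. Then $R$ is $1/8$-Lipschitz and $P$ is $1/16$-Lipschitz.

Write the state as $x=(1/2+v,y)$, and fold the signals by setting $a^i=\min\{z^i,1-z^i\}$. The rule starts at $v=0$, $y=0$ and updates by
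$$
\begin{aligned}
v^+&=\mathrm{clip}\big(\theta v,[-R(a^1),R(a^1)]\big)+P(a^1)+G_\sigma(v,y,a),\\
y^+&=\tfrac12(a^d,y^1,\dots,y^{k-2}).
\end{aligned}
$$
This maps $X$ into itself. As functions of $z$, the two lines have Lipschitz constants at most $5/16$ and $1/2$, so Assumption 4.1 holds.

For two states and the same signals,
$$|\Delta v^+|\le(1-2\kappa)|\Delta v|+\tfrac12\sqrt\kappa\,\|\Delta y\|,\qquad \|\Delta y^+\|\le\tfrac12\|\Delta y\| .$$
Convexity of the square, with weights $1-2\kappa$ and $2\kappa$, gives
$$
|\Delta v^+|^2+\|\Delta y^+\|^2\le(1-2\kappa)|\Delta v|^2+\big(\tfrac18+\tfrac14\big)\|\Delta y\|^2\le(1-\kappa)^2\|\Delta x\|^2 .
$$
Since $\kappa\ge1/\tau$, each of these rules lies in $\mathcal F(k,\tau,0)$.

**Step 4: The scores.** Put $n=\lceil1/\kappa\rceil$ and $N=\lfloor(T-1)/(nL)\rfloor$. Then $N\le T\kappa$. Since $n\le\sqrt T+1$, we also have $N\ge cT/n$ for large $T$.

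Assign distinct addresses to $N$ consecutive blocks. Each block consists of $n$ cycles of $L$ rounds. In round $j$ of a cycle in block $\omega$, use the code $a_t=\bar\omega_j$. The only exception is the first round of the block, where $a_t=\omega_1\in I_0$. After the last block use $a_t=0$. Set
$$
s_t=a_t\ \text{ if }e_t=0,\qquad s_t=1-a_t\ \text{ if }e_t=1 .
$$
Folding recovers $a_t$. For fixed $\sigma$, the trajectory is therefore deterministic.

Consider block $\omega$. The term $G_\sigma$ vanishes except in the last round of a cycle, because in other rounds $a^1$ is at distance at least $b\ge16\varepsilon\kappa$ from $I_L$. The first update of the block resets $v$ to $\omega_1/16$. Without $G_\sigma$, the value after update $j$ of every cycle would be $\theta^{j-1}\omega_1/16$, since $P$ restores the amount lost during one cycle. Call this the base trajectory.

In the last round of a cycle, just before the update, we have $y=y_\omega$ and $a=a_\omega$, and the base value is $v_\omega$. We claim that the deviation from the base trajectory is $\sigma_\omega\Delta_t$, where $\Delta$ is zero after the reset and
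$$
\Delta_{t+1}=\theta\Delta_t+\varepsilon\kappa\,\mathbf 1\{t\text{ ends a cycle}\}.
$$
Indeed, this recursion gives $0\le\Delta_t\le\varepsilon\kappa/(1-\theta)=\varepsilon/3$. So the clipping is inactive after the reset, and at the end of each cycle the state lies where the bump of $\omega$ equals 1. The claim follows by induction.

We have $\theta\ge4^{-4\kappa}$ and $n\kappa\le5/4$, so $\theta^{nL}\ge4^{-5L}$. Immediately after cycle $i$, therefore, $\Delta_t\ge4^{-5L}i\varepsilon\kappa$.

**Step 5: The regret.** Let $W_\omega=\sum_t\Delta_t\xi_t$, summed over the $nL$ thresholds produced by the updates of block $\omega$. These index sets are disjoint for different blocks. Step 4 gives $\mathbb EW_\omega^2\ge cn\varepsilon^2$. Independence and $\Delta_t\le\varepsilon$ give $\mathbb EW_\omega^4\le Cn^2\varepsilon^4$.

All thresholds lie in $[1/4,3/4]$, and the base trajectory contributes mean zero to (7). Choosing $\sigma_\omega$ to be the sign of $W_\omega$ and using (8), we obtain
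$$
\mathbb E\,\mathrm{Reg}_0\ge\frac{cN\varepsilon\sqrt n}T\ge c\,\varepsilon\sqrt\kappa\ge c\big(T\kappa^{(d+1)/2}\big)^{-1/(d+k)} .
$$
By the definition of $\kappa$, the last expression is $c$ times the minimum in (3).

Apart from resets, each update moves the rule's threshold by at most $C\kappa$. Its total movement is thus at most $C\kappa T$, and the penalty lowers the bound by at most $C\lambda\kappa$. For $\tau=\infty$ the bound itself is $c\sqrt\kappa$, and $\kappa\to0$. This proves the claim for fixed $\lambda$.

**Step 6: The binary step.** Let $\eta>0$. Consider the rules
$$
u_{t+1}=\Pi\big(u_t+\eta(\mathbf 1\{s_t>u_t\}-\alpha)+(s_t-u_t)/2\big),\tag{9}
$$
with arbitrary $u_1$ and with all other state variables set to zero. For $u\ge u'$, the difference of the updates lies in $[-\eta,(u-u')/2]$. Hence these rules belong to $\mathcal F(k,\tau,\eta)$.

Generate new bits $e_t$, and put $Z_t=\sum_{i\le t}(e_i-\alpha)$. If $|Z_{t-1}|\le1$, call round $t$ *free* and toss a fair coin for $e_t$. Otherwise choose the bit that moves $Z$ towards zero. Then $|Z_t|\le2$. With $\alpha_0=\min\{\alpha,1-\alpha\}$, at most $\lceil1/\alpha_0\rceil$ consecutive rounds are not free.

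Let $Q_1$ be a left-closed, right-open interval of length $\eta/T$ centred at $1/2$. Given $Q_t$, let $s_t$ be its midpoint. Keep the points below $s_t$ if $e_t=1$, and the other points if $e_t=0$. Let $Q_{t+1}$ be their image under (9). Then
$$
|Q_{t+1}|=|Q_t|/4,\qquad s_{t+1}=s_t+\eta(e_t-\alpha)\pm|Q_t|/8 .
$$
The projection is never active, because $\eta|Z_t|\le1/4$. Some $u_1\in Q_1$ has $u_t\in Q_t$ for all $t\le T$, and this rule has total loss at most $\eta/T$.

When the method chooses $q_{t+1}$, its data depend only on $e_1,\dots,e_{t-1}$. If round $t$ is free, then given these bits, $s_{t+1}$ takes two equally likely values at least $\eta/2$ apart. Since $\ell_{t+1}(q)\ge\alpha_0|s_{t+1}-q|$, the expected loss in round $t+1$ is at least $\alpha_0\eta/4$. A constant fraction of rounds is free, so $\mathbb E\,\mathrm{Reg}_0\ge c\eta$.

The larger of the bounds in Steps 5 and 6 is at least $c\,r_T$. ∎

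### A.4 Coverage Analysis for Theorem 4.7 and Corollary 4.8

*Proof of Theorem 4.7.* If $\beta_t\ge1$, then $\mathrm{err}_t=0$. If $\beta_t<-1$, then $\mathrm{err}_t=1$. By induction,
$$\beta_t\in[-1-\gamma\alpha,\ 1+\gamma(1-\alpha)] .$$
By (2), the sum over $I$ is a difference of two values of $\beta$, divided by $\gamma$. ∎

*Proof of Corollary 4.8.* Let $F_t$ be the conditional distribution function, and let $u_t$ be the quantile output by the rule. Since $F_t$ is nondecreasing and $f$-Lipschitz, with $F_t(u_t)=1-\alpha$,
$$
\mathbb E[\ell_t(q_t)-\ell_t(u_t)\mid\text{past}]=\int_{u_t}^{q_t}\big(F_t(v)-1+\alpha\big)\,dv\ge\frac{(F_t(q_t)-1+\alpha)^2}{2f}.
$$
Sum over $t$, take expectations and apply Theorem 4.4. ∎

### A.5 Single and Dual Feedback for Theorem 5.1

The map $u\mapsto u+\psi(s-u)$ is nondecreasing and 1-Lipschitz. For $u\ge u'$, the difference of the updates in (4) therefore lies in $[-\eta,u-u']$. So both classes satisfy Assumption 4.2 with $k=1$ and $\tau=\infty$. We add them to the list for the same dyadic values of $\eta$. Merging and the integrator cost the same as in Appendix A.2, so it suffices to bound (6).

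**Upper bound for $\mathcal D(\eta)$.** Partition the choices of $\eta'$, $\psi$ and $\chi$ into cells of diameter $\delta/3$. Both functions have one variable, so there are $\exp(O(1/\delta))$ cells. The signal exponent is thus $p=1$, and Appendix A.2 gives the rate $\eta+T^{-1/4}$.

**Upper bound for $\mathcal S(\eta)$.** Let $\varepsilon\ge\max\{2\eta,1/T\}$ be dyadic, and put $\delta=\varepsilon/T$. Partition the rules by recording $\eta'$ and the values $\psi(i\varepsilon)$, for $|i|\le1/\varepsilon$, to precision $\delta/2$. Run one representative of each cell from each point of the $\varepsilon$-grid. The log-number of experts is at most $C\varepsilon^{-1}\log T$.

In round $t$, the one-step maps of two rules in the same cell agree within $\delta$ at the nodes $[0,1]\cap(s_t+\varepsilon\mathbb Z)$. Let $D_t$ be the distance between their thresholds.

- If $D_t\ge3\varepsilon$, some node lies between the thresholds, at distance at least $\varepsilon$ from both. Comparing through it gives $D_{t+1}\le D_t+\delta$.
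- Otherwise, comparing through a node within $\varepsilon$ of one threshold gives $D_{t+1}\le5\varepsilon+\delta$.

Starting from the nearest grid point, we get $D_t\le5\varepsilon+T\delta=6\varepsilon$. Use all the admissible scales in (6). The result is at most $C(1+\lambda)(\eta+\sqrt{\log T/T})$.

**Lower bound for $\mathcal S(\eta)$.** The rules (9) belong to $\mathcal S(\eta)\subseteq\mathcal D(\eta)$, so Step 6 gives $c\eta$ for both classes. The constant thresholds $1/4$ and $3/4$ give $cT^{-1/2}$ by (7) and (8).

**Lower bound for $\mathcal D(\eta)$.** Take $\eta'=0$, $\psi=0$, $u_1=1/2$ and $n=\lceil\sqrt T\rceil$. With the labels of Step 1, set $s_t=1$ if $e_t=1$. Otherwise set $s_t=a_t$, where the code $a_t\in[0,1/4)$ is specified below.

Call round $t$ a *hit* if $q_t^*=1$ and $e_t=0$. Hits depend only on the labels. At a hit, $s_t-q_t^*=a_t-1$. In all other rounds, $s_t-q_t^*\ge-1/4$.

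Divide time into consecutive groups, each ending at its $n$-th hit. At most $n$ groups start by time $T$. During group $i$, use $a_t=(i-1)/(4n)$. Block $j$ consists of groups $2j-1$ and $2j$.

For signs $\sigma_j$, let $\chi(a_t-1)$ equal $-\sigma_j/(8n)$ in the first group of block $j$ and $\sigma_j/(8n)$ in the second. Interpolate linearly, with $\chi=0$ on $[-1/2,1]$. This function is 1-Lipschitz.

During block $j$, the threshold is $1/2+\sigma_jh_t$. Here $h_t\in[0,1/8]$ is determined by the earlier labels. It rises by $1/(8n)$ at each of the first $n$ hits and returns to zero over the next $n$. By (7),
$$
T\,\mathbb E\,\mathrm{Reg}_0\ge\sum_j\mathbb E|W_j|,\qquad W_j=\sum_{t\le T,\ t\in\text{block }j}h_t\xi_t .
$$

Continue the labels beyond $T$. From any history, $w$ ones followed by a zero produce a hit, and this has probability $\alpha^w(1-\alpha)$. Each waiting time between hits therefore has second moment at most $\mu^2$, for some $\mu=\mu(\alpha,w)$.

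By Markov's inequality, a block with index $j\le T/(4n\mu)$ ends by time $T$ with probability at least $1/2$. On that event its sum of $h_t^2$ is at least $n/192$. Since $W_j$ is a sum of martingale differences, $\mathbb EW_j^2\ge cn$.

Burkholder's inequality states that $\mathbb E(\sum_tX_t)^4\le C\,\mathbb E(\sum_tX_t^2)^2$ for martingale differences $X_t$ (Burkholder, 1973). The length of a block has second moment at most $(2n\mu)^2$, so $\mathbb EW_j^4\le Cn^2$.

By (8), each of these $\lfloor T/(4n\mu)\rfloor$ blocks contributes at least $c\sqrt n$. Hence
$$\mathbb E\,\mathrm{Reg}_0\ge c/\sqrt n\ge cT^{-1/4}.$$
Together with the bound $c\eta$, this completes the proof. ∎
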